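# Optimal Estimation of Significant Heat Kernel PageRank Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Heat kernel PageRank (HKPR) is a standard proximity measure for local graph clustering. For heat constant $t$, the TEA+ algorithm of Yang et al. estimates all degree-normalized HKPR values above $\delta$ to relative error $\epsilon_r$, with probability $1-p_f$, in $O(t\log(n/p_f)/(\epsilon_r^2\delta))$ time. Push methods bound the error uniformly over all nodes, and so pay at least $1/(\epsilon_r\delta)$ for the same task.

We present LEA, an algorithm whose absolute error *decreases* as the estimated value grows. With $\tilde O(1/\epsilon)$ graph queries, it estimates every normalized value $f$ to within $\epsilon\min\{1,(\epsilon\sqrt t/f)^{1/2}\}$. It therefore meets a stronger guarantee than TEA+ at a lower cost, and it estimates all values above $\delta$ with $\tilde O(Q)$ queries, where
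$$Q=\frac1\delta\min\left\{\frac{t^{1/6}}{\epsilon_r^{2/3}},\ \frac1{\epsilon_r}\right\}.$$
We prove that $\Omega(Q)$ queries are necessary, even on forests. The running time of LEA is that of one personalized PageRank computation plus $\tilde O(1/\epsilon)$.

## 1 Introduction

A local clustering algorithm looks for a well-separated set of nodes around a seed $s$ while reading only a small part of the graph. HKPR-based methods [5, 6, 9] do this by estimating the HKPR vector $\boldsymbol\rho_s$ and sweeping over the nodes in order of the normalized value $f(v)=\boldsymbol\rho_s[v]/d(v)$. The estimation dominates their cost.

Yang, Xiao, Wei, Bhowmick, Zhao and Li [20] argued that the sweep calls for small *relative* error on the *significant* nodes, those with $f(v)>\delta$. Their algorithms TEA and TEA+ achieve this in time linear in $t$ and quadratic in $1/\epsilon_r$. Later HKPR algorithms [17, 21] improve on push methods, but their costs remain polynomial in $t$.

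**Table 1: Bounds for HKPR estimation.** A dagger marks bounds that use the idealized solver model of [11], and omit a factor $\mathrm{polylog}(t/p_f)$.

| Algorithm | Guarantee | Queries | Time |
|---|---|---|---|
| HK-Relax [9] | error $\epsilon_a$ at every node | at most the time | $O(te^t\log(1/\epsilon_a)/\epsilon_a)$ |
| TEA, TEA+ [20] | Definition 1 | at most the time | $O(t\log(n/p_f)/(\epsilon_r^2\delta))$ |
| LEA | Definition 1, with smaller error on large values | $\tilde O(1/(\epsilon_r\delta))$ | $\tilde O(\sqrt t/(\epsilon_r\delta))$, or $(\epsilon_r\delta)^{-1-o(1)}$ † |
| LEA | relative error $\epsilon_r$ on significant nodes | $\tilde O(Q)$ | $\tilde O(\sqrt t/(\epsilon_r^{2/3}\delta))$, or $Q^{1+o(1)}$ † |
| Lower bound | relative error $\epsilon_r$ on significant nodes | $\Omega(Q)$ | $\Omega(Q)$ |

**Motivation.** For personalized PageRank (PPR), uniform error $\epsilon$ can now be reached with $O(1/\epsilon)$ queries [7], and in almost-linear time given idealized linear solvers [11]. Carrying such a bound over to HKPR gives cost about $1/(\epsilon_r\delta)$. No uniform-error method can do better, since uniform error $\epsilon$ requires $\Omega(1/\epsilon)$ queries. However, the significant nodes have total degree at most $1/\delta$, so this argument does not show that they need $1/(\epsilon_r\delta)$ queries. To our knowledge, their true cost was not known.

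**Our contributions.** First, we give an algorithm that matches the best possible uniform error and, at the same cost, is more accurate on large values (Theorem 1). It breaks the $1/(\epsilon_r\delta)$ barrier for significant nodes when $t$ is polynomially smaller than $\epsilon_r^{-2}$. The main ingredient is a sampler that shares its random walks among all these nodes.

Second, we prove a matching lower bound (Theorem 2). It settles the query complexity in $t$, $\epsilon_r$ and $\delta$ simultaneously, up to logarithmic factors. It also shows that the error of our algorithm is optimal at each scale of $f$.

The results are theoretical, and we report no experiments.

**Paper organization.** Section 2 gives background, and Section 3 states the results. Sections 4 and 5 present the two phases of LEA. Section 6 gives the lower bound, Section 7 discusses related work, and Section 8 concludes. Proofs are in Appendix A.

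## 2 Preliminaries

### 2.1 Basic Terminology

Let $G=(V,E)$ be a simple, undirected, unweighted graph with $n$ nodes, none isolated. Let $A$ be its adjacency matrix, $D$ its degree matrix, and $P=D^{-1}A$. Write $\mathrm{vol}(S)=\sum_{v\in S}d(v)$, and let $\partial S$ be the set of nodes outside $S$ with a neighbor in $S$. Inequalities and absolute values of vectors are entrywise. The matrix $P$ is self-adjoint for the norm $\|x\|_D^2=\sum_v d(v)x(v)^2$, and $\|x\|_\infty\le\|x\|_D$.

An algorithm is given $s$. A *query* returns the degree or the $i$-th neighbor of a node that the algorithm has already seen. Time counts queries and real arithmetic operations, and outputs are sparse vectors. The notation $\tilde O$ hides polylogarithmic factors in $t$, $1/p_f$ and the inverse accuracy parameters. It hides no dependence on $n$.

### 2.2 Heat Kernel PageRank and Personalized PageRank

Throughout, $t\ge1$. The HKPR value is $\boldsymbol\rho_s[v]=\sum_{i\ge0}e^{-t}\frac{t^i}{i!}P^i(s,v)$. Let $\phi_0=\mathbf 1_s/d(s)$. By reversibility, the normalized HKPR and PPR vectors are
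$$f=e^{-t(I-P)}\phi_0,\qquad g_\alpha=\alpha\sum_{i\ge0}(1-\alpha)^iP^i\phi_0 .$$
A *PPR routine* with accuracy $\eta$ returns $\hat g$ with $\|\hat g-g_\alpha\|_\infty\le\eta$. We use the following results.

**Fact 1.**

(a) [7, Theorem 1.2] There is a PPR routine that, with probability $1-p$, is correct, makes $O(1/\eta)$ queries, and takes $\eta^{-1}\alpha^{-1/2}\,\mathrm{polylog}(1/(\alpha\eta p))$ time.

(b) [11, Theorem 1.2] There is a PPR routine with expected time $\eta^{-1-o(1)}$, independent of $\alpha$, in the *idealized model*. In this model, a symmetric diagonally dominant M-matrix system on a node set $T$ is solved exactly at cost $\tilde O(\mathrm{vol}(T))$.

**Fact 2** ([15]; see [18, Theorem 4.1] for this form). Let $H$ be positive definite, symmetric and diagonally dominant, with $N$ nonzero entries. Given $y$, one can find $x$ with $\|x-H^{-1}y\|_H\le\xi\|H^{-1}y\|_H$, with probability $1-p$, in time $N\,\mathrm{polylog}(N/(\xi p))$.

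The idealized model enters our results only through Fact 1(b).

## 3 Solution Overview

We first recall the guarantee of TEA+.

**Definition 1** ([20]). A vector $\hat f$ is *$(d,\epsilon_r,\delta)$-approximate* if $|\hat f(v)-f(v)|\le\epsilon_r\max\{f(v),\delta\}$ for every $v$.

Our main theorem has an accuracy parameter $\epsilon$ and a sampling parameter $\mu$. The choice $\mu=1$ gives the optimal query bound.

**Theorem 1.** Let $\epsilon,p_f\in(0,1)$ and $1\le\mu\le\sqrt t$. With probability at least $1-p_f$, LEA outputs $\hat f$ such that, for every $v\in V$,
$$|\hat f(v)-f(v)|\le\tau(v):=\epsilon\cdot\min\left\{1,\ \sqrt{\frac{\epsilon\sqrt t}{\mu f(v)}}\right\}.\tag{1}$$
It makes at most one call to a PPR routine, with $\alpha=3/(4t+3)$, accuracy $\Omega(\epsilon/\log^4(2/\epsilon))$ and failure probability $p_f/3$. All its other work takes $\tilde O(\mu/\epsilon)$ time.

The minimum in (1) is read as $1$ when $f(v)=0$. Substituting parameters and applying Fact 1 gives Table 1.

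**Corollary 1.** Let $\epsilon_r,\delta\in(0,1)$. Each of the following holds with probability at least $1-p_f$.

1. With $\mu=1$ and $\epsilon=\epsilon_r\delta$, the output is $(d,\epsilon_r,\delta)$-approximate. Moreover, every significant node has relative error at most $\min\{\epsilon_r,\epsilon_r^{3/2}t^{1/4}\}$. The cost is $\tilde O(1/(\epsilon_r\delta))$ queries and $\tilde O(\sqrt t/(\epsilon_r\delta))$ time.
2. With $\mu=1$ and $\epsilon=1/Q$, every significant node has relative error at most $\epsilon_r$. The cost is $\tilde O(Q)$ queries.
3. With $\mu=\sqrt t$ and $\epsilon=\epsilon_r^{2/3}\delta$, every significant node has relative error at most $\epsilon_r$. The cost is $\tilde O(\sqrt t/(\epsilon_r^{2/3}\delta))$ time.

In the idealized model, items 1 and 2 can be achieved in expected time $\epsilon^{-1-o(1)}\mathrm{polylog}(t/p_f)$.

**Theorem 2.** There is an absolute constant $c_0\in(0,1)$ with the following property. Let $t\ge1$, $\epsilon_r\le c_0$ and $\delta\le c_0/\sqrt t$. Suppose that on every forest, with probability at least $2/3$, an algorithm estimates all nodes with $\delta<f(v)\le\delta/c_0$ to relative error $\epsilon_r$. Then it makes $\Omega(Q)$ queries in the worst case.

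The restriction on $\delta$ is natural, because $f\le8/\sqrt t$ whenever the component of $s$ has at least $\sqrt t$ edges (Lemma 5).

Like TEA, our algorithm computes a rough estimate and then samples the error that remains. Two things change. The rough estimate is built from PageRank steps instead of single hops, so its cost no longer grows polynomially with $t$ (Section 4). The walks start at the nodes with large values instead of at the residues, and most of them are discarded almost immediately (Section 5).

## 4 The HK-Solve Algorithm

### 4.1 The Heat Kernel as a Combination of PageRank Powers

We approximate the exponential by powers of one resolvent, with coefficients of *constant total weight*. The weight bound lets us pass from entrywise bounds on PageRank to entrywise bounds on HKPR.

**Lemma 1.** Let $k\ge1$ be an integer, $b=9k^2$ and $J=12k^2$. In $\mathrm{poly}(k)$ operations one can compute $\gamma_1,\dots,\gamma_J$ with $\sum_j|\gamma_j|\le6$ and
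$$\Big|e^{-x}-\sum_{j=1}^J\gamma_j(1+x/b)^{-j}\Big|\le7\cdot2^{-k}\qquad\text{for all }x\ge0 .$$

From now on, fix
$$k=\Big\lceil\log_2\frac{56}{\epsilon^2}\Big\rceil,\quad \beta=\frac bt,\quad a=\frac{\beta}{1+\beta},\quad \alpha=\frac3{4t+3},\quad \eta=\frac{\epsilon}{144J^2}.$$
Define
$$R=\big(I+(I-P)/\beta\big)^{-1}=a\sum_{i\ge0}(1-a)^iP^i .$$
For $S\subseteq V$, let $P_S$ be the principal submatrix of $P$ on $S$. Put $\Gamma=\sum_{i\ge0}(1-a)^iP_S^i$ and $R_S=a\Gamma$. Vectors on $S$ are extended by zero.

### 4.2 Algorithm

**Algorithm 1: HK-Solve$(S)$**

1. Set $x_0\leftarrow\phi_0$.
2. For $j=1,\dots,J$:
   - Compute $x_j\approx R_Sx_{j-1}$ by solving $((1+\beta)D_S-A_S)x_j=\beta D_Sx_{j-1}$. Use Fact 2 with $\xi=\epsilon^2/(200J^2t)$ and $p=p_f/(3J)$.
   - Set $r_j\leftarrow Px_j/\beta$ on $\partial S$, and $r_j\leftarrow0$ elsewhere.
3. Return $q=\sum_j\gamma_jx_j$ and $u_l=\sum_{i=1}^{J-l}\gamma_{i+l}r_i$ for $l=0,\dots,J-1$.

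The vector $q$ is the rough estimate and is supported on $S$. The vectors $u_l$ are the residues and are supported on $\partial S$. They determine the *correction*
$$\psi=\sum_{l=0}^{J-1}R^{l+1}u_l .$$

### 4.3 Analysis

**Lemma 2.** Suppose that $s\in S$ and $g_\alpha\le\eta$ outside $S$. HK-Solve takes $\tilde O(\mathrm{vol}(S))$ time, and with probability at least $1-p_f/3$:

(a) $\|f-q-\psi\|_\infty\le\epsilon^2/4$;

(b) $\sum_l\|R|u_l|\|_\infty\le\epsilon/4$;

(c) $q\le R_S\nu+\epsilon/4$ for some $\nu\ge0$ supported on $S$ with $\sum_vd(v)\nu(v)\le6$.

By (a) and (b), $\|f-q\|_\infty\le\epsilon/2$. To go below this uniform error, we must estimate $\psi$.

## 5 The LEA Algorithm

### 5.1 Sampling from the Last Exit

A *segment* is a random walk that stops at its current node with probability $a$ before each step. A *relay* consists of $J$ segments, numbered $0,\dots,J-1$, each starting where the previous one stopped. Its *payoff* is
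$$Z=a\sum_{l=0}^{J-1}\ \sum_{\text{positions }z\text{ of segment }l}u_l(z),$$
where the first and last positions of each segment are included. A relay from $v$ has expected payoff $\psi(v)$.

A *confined walk* is a segment that is terminated when it steps out of $S$. The entry $\Gamma(w,v)$ is the expected number of visits to $v\in S$ by a confined walk from $w$. Reversibility gives
$$d(w)\Gamma(w,v)=d(v)\Gamma(v,w).\tag{2}$$

Running separate relays from each significant node would lead to a factor $t^{1/3}$ in place of the optimal $t^{1/6}$. We instead treat a whole set $C\subseteq S$ at once. A relay from $w\in C$ *returns* if its first segment is in $C$ at some step $i\ge1$ without having left $S$. Otherwise it *escapes*.

**Algorithm 2: ExitWalk$(C,\lambda)$**

1. Set $\hat\psi\leftarrow0$.
2. For each $w\in C$, perform $\lambda d(w)$ independent trials:
   - Start a relay at $w$, and end the trial at once if it returns.
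   - If it escapes, complete it and record its payoff $Z$. Then run an independent confined walk from $w$. At each visit to a node $v\in C$, including the start, add $Z/(\lambda d(v))$ to $\hat\psi(v)$.
3. Return $\hat\psi$.

Lemmas 3 and 4 assume the conclusions of Lemma 2.

**Lemma 3.** For $v\in C$, we have $\mathbb E[\hat\psi(v)]=\psi(v)$ and
$$\mathrm{Var}[\hat\psi(v)]\le\frac{\epsilon^2}{4\lambda}\cdot\frac{\Gamma(v,v)}{d(v)} .$$

A completed relay takes $\Theta(t+J)$ steps on average. However, when $q$ is large on $C$, escapes are rare enough to cancel the factor $t$.

**Lemma 4.** If $q\ge\theta\ge\epsilon$ on $C$, the walks of ExitWalk visit at most $12\lambda(J+2)/\theta$ positions in expectation.

The factor $\sqrt t$ in (1) comes from the next lemma.

**Lemma 5.** If the component of $s$ has at least $\sqrt t$ edges, then $\Gamma(v,v)/d(v)\le16\sqrt t$ and $f(v)\le8/\sqrt t$ for every node $v$ of the component (with $v\in S$ for the first bound).

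### 5.2 Details of LEA

**Algorithm 3: LEA** (Last-Exit Approximation)

1. If $d(s)>1/\epsilon$, return $0$.
2. Search from $s$ until at least $2\mu/\epsilon$ edges have been seen. If the component is exhausted first, run HK-Solve on it and return $q$.
3. Call the PPR routine with parameter $\alpha$ and accuracy $\eta/3$. Set $S\leftarrow\{s\}\cup\{v:\hat g(v)\ge2\eta/3\}$. Abort if $\mathrm{vol}(S)>4/\eta$.
4. Run HK-Solve$(S)$, and set $\hat f\leftarrow q$.
5. For each integer $i\ge0$ with $\theta_i:=2^i\epsilon\sqrt t/\mu\le2$:
   - Set $C_i\leftarrow\{v:\theta_i\le q(v)<2\theta_i\}$ and $\lambda_i\leftarrow\lceil512\cdot2^i\sqrt t\rceil$.
   - Run ExitWalk$(C_i,\lambda_i)$ independently $n_r=\lceil8\ln(3|S|/p_f)\rceil$ times. A run that exceeds $96\lambda_i(J+2)/\theta_i$ positions is stopped and reports $0$.
   - For each $v\in C_i$, add the median of the reported values to $\hat f(v)$.
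6. Return $\hat f$.

### 5.3 Analysis

**Correctness.** By Lemmas 3 and 5, the standard deviation on $C_i$ is $O(\epsilon2^{-i/2})$. This is the scale of $\tau$ on $C_i$. Appendix A.6 completes the argument.

**Time complexity.** Since $\theta_0\ge\epsilon$, there are $O(\log(2/\epsilon))$ levels. Each run visits $O(J\lambda_i/\theta_i)=O(J\mu/\epsilon)$ positions, whatever its level. Steps 2 and 4 take $\tilde O(\mu/\epsilon)$ time. So all work outside the PPR call takes $\tilde O(\mu/\epsilon)$ time.

## 6 The Lower Bound

### 6.1 Construction

Let $L=2\lceil\sqrt t\rceil$. Let $K,M,B$ be positive integers such that either

- **(A)** $B=\lceil t\rceil$, or
- **(B)** $M=1$ and $L\le B\le\lceil t\rceil$.

The tree $T_0$ has $K$ paths of length $L$, called *legs*, starting at $s$. Leg $i$ has midpoint $v_i$ and far end $h_i$. Each $h_i$ is joined to the centers of $M$ stars, and each star has $B$ leaves.

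A set $X$ of *traps* contains at most one leaf from each star. The input graph is obtained by attaching $U$ new pendant nodes to each trap, where $U$ is very large. A walk that reaches a trap is then effectively absorbed.

Let $W$ be the continuous-time walk on $T_0$ with jump rate one, and define
$$f^X(v)=\Pr\nolimits_s[W_t=v\text{ and }W\text{ avoids }X\text{ up to time }t]/d(v).$$

**Lemma 6.** There are absolute constants $c_1,c_2\in(0,1)$ such that, for all $X$ and $i$:

(a) $c_1/(KL)\le f^X(v_i)\le1/(KL)$;

(b) if $x$ is a leaf of a trap-free star at $h_i$, then $f^X(v_i)-f^{X\cup\{x\}}(v_i)\ge c_2/(KM^2B)$.

### 6.2 Analysis

Taking $K=\Theta(1/(\delta L))$ makes every $v_i$ significant. We choose $M$ and $B$ so that an accurate estimate of $f(v_i)$ determines the number of traps at $h_i$ to within a small multiple of $\sqrt M$. Testing a star for a trap takes $\Omega(B)$ queries, so $\Omega(KMB)=\Omega(Q)$ queries are needed in total. Appendix A.8 makes this precise.

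Theorem 2 has two further consequences.

**Definition 1 requires $\Omega(1/(\epsilon_r\delta))$ queries** when $\epsilon_r\le c_0$ and $\epsilon_r\delta\le c_0^2/\sqrt t$. Indeed, it implies relative error $c_0$ above the threshold $\epsilon_r\delta/c_0$, and Theorem 2 applies at that threshold.

**The bound (1) is tight at each scale.** Take $\mu=1$, $\epsilon\le\delta\le c_0/\sqrt t$ and $\Lambda\ge1/c_0$. Error $\tau/\Lambda$ on the nodes with $\delta<f\le\delta/c_0$ means relative error at most
$$\Lambda^{-1}\min\{\epsilon/\delta,\ t^{1/4}(\epsilon/\delta)^{3/2}\}.$$
By Theorem 2, this requires $\Omega(\Lambda^{2/3}/\epsilon)$ queries.

## 7 Related Work

**Methods for HKPR.** ClusterHKPR [6] samples walks, and HK-Relax [9] is a deterministic push method. TEA and TEA+ [20] combine the two approaches. Our split into an estimate and residues, with the invariant of Lemma 2(a), follows theirs. AGP [17] uses randomized pushes to obtain constant relative error on large unnormalized values. ChebyPush [21] accelerates push with Chebyshev polynomials.

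**Methods for personalized PageRank.** The local push of Andersen, Chung and Lang [1] was recently accelerated in [7, 11, 18, 23]. We use these routines as black boxes. Bertram and Jensen [3] study PPR query complexity for constant teleportation probability.

**Single-pair estimation.** Starting walks at the target after pushing from the source goes back to Lofgren, Banerjee and Goel [12]. The exponent $2/3$ in the error is known for single-pair effective resistance [7, 8, 22]. The closest work is that of Cui, Wei and Yang [7]. They reduce effective resistance to powers of PageRank, combine successive pushes with sampling, and prove nearly matching query lower bounds. Their bounds concern one pair of nodes. The sharing of samples among all significant nodes, and the resulting tight factor $t^{1/6}$, are what we add.

**Other tools.** Approximating $e^{-x}$ by powers of one resolvent is due to Saff, Schönhage and Varga [14], and was used for graph algorithms by Orecchia, Sachdeva and Vishnoi [13]. We control the coefficients with an inverse-sine substitution adapted from van Apeldoorn, Gilyén, Gribling and de Wolf [2]. The last-exit decomposition is classical [10]. The walks of ExitWalk are modeled on random interlacements [16] and their finitary version [4]. Hiding one special neighbor among many is a standard device in local lower bounds; see, for example, [19].

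## 8 Conclusions

Up to logarithmic factors, estimating the significant HKPR values takes $\min\{t^{1/6}\epsilon_r^{-2/3},\epsilon_r^{-1}\}/\delta$ queries. One algorithm attains this bound and also strengthens the guarantee of TEA+. Its running time exceeds its query count only through one PPR call and logarithmic factors, so any faster PPR routine improves it directly.

## A Proofs

### A.1 Proof of Lemma 1

Put $z=\ln(1+x/b)$, $y=e^{-z}$ and $\sigma=\sinh(3kz)=(y^{-3k}-y^{3k})/2$. Since $x=b(e^z-1)$,
$$e^{-x}=y^bF(\sigma),\quad\text{where}\quad F(\sigma)=\exp\big(-b(e^{\zeta}-1-\zeta)\big),\quad \zeta=\frac{\operatorname{arsinh}\sigma}{3k}.$$

The absolute values of the Taylor coefficients of $\operatorname{arsinh}$ sum to $\arcsin1=\pi/2$. The absolute coefficient sum of power series is submultiplicative. Write $F=\sum_iF_i\sigma^i$ and $w=\pi/(6k)\le\pi/6$. Using $e^w-1-w\le\frac23w^2$ on this range,
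$$\sum_i|F_i|\le\exp\big(b(e^w-1-w)\big)\le e^{\pi^2/6}<6 .$$

Define the $\gamma_j$ by
$$\sum_j\gamma_jy^j=y^b\sum_{i\le k}F_i\Big(\frac{y^{-3k}-y^{3k}}2\Big)^i .$$
All exponents lie in $[6k^2,12k^2]$, and $\sum_j|\gamma_j|\le\sum_i|F_i|<6$. Truncated power series arithmetic computes the $\gamma_j$ in $\mathrm{poly}(k)$ operations.

If $\sigma\le1/2$, the error is at most $\sum_{i>k}|F_i|2^{-i}\le6\cdot2^{-k}$.

If $\sigma>1/2$, then $3kz>\operatorname{arsinh}(1/2)>0.48$, so $y^{6k^2}\le e^{-0.96k}\le2^{-k}$. Hence $|\sum_j\gamma_jy^j|\le6\cdot2^{-k}$. Also $e^{-x}\le y^b\le2^{-k}$, so the error is at most $7\cdot2^{-k}$. ∎

### A.2 Proof of Lemma 2

**Exact solves.** Suppose first that $x_j=R_Sx_{j-1}$ exactly, and let $\phi_j=R^j\phi_0$. Then $0\le x_j\le\phi_j$, $r_j\ge0$ and $\sum_vd(v)\phi_j(v)=1$.

The vector $x_{j-1}-R^{-1}x_j$ vanishes on $S$ and equals $Px_j/\beta$ outside $S$. So it equals $r_j$, and
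$$Rx_{j-1}=x_j+Rr_j.\tag{3}$$
By induction, $\phi_j=x_j+\sum_{i\le j}R^{j-i+1}r_i$. Multiplying by $\gamma_j$ and summing gives $\sum_j\gamma_j\phi_j=q+\psi$. Apply Lemma 1 to the spectrum of $t(I-P)$. Since $\|\phi_0\|_D\le1$,
$$\|f-q-\psi\|_\infty\le\|f-q-\psi\|_D\le7\cdot2^{-k}\le\epsilon^2/8 .$$

For (b), note that $\beta/J=3/(4t)=\alpha/(1-\alpha)$. Summing a geometric series gives
$$\frac1J\sum_{j\ge1}\Big(1-\frac1J\Big)^{j-1}\phi_j=\Big(I+\frac J\beta(I-P)\Big)^{-1}\phi_0=g_\alpha .$$
Since $(1-1/J)^{J-1}\ge1/3$, it follows that $\sum_{j\le J}\phi_j\le3Jg_\alpha$.

Let $\bar r=\sum_{j\le J}r_j$. By (3), $Rr_j\le Rx_{j-1}\le\phi_j$. Hence $R\bar r\le3J\eta$ outside $S$. The value $R\bar r(v)$ is $a$ times the expected sum of $\bar r$ along a segment from $v$, and $\bar r$ vanishes on $S$. The Markov property at the first exit from $S$ therefore gives $R\bar r\le3J\eta$ everywhere. Since $|u_l|\le6\bar r$,
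$$\sum_l\|R|u_l|\|_\infty\le18J^2\eta=\epsilon/8 .$$

For (c), take $\nu=\sum_j|\gamma_j|x_{j-1}$. Then $q\le\sum_j|\gamma_j|x_j=R_S\nu$ and $\sum_vd(v)\nu(v)\le6$.

**Approximate solves.** Mark computed vectors with a tilde, and keep $\nu$ as above. All $J$ solves succeed with probability at least $1-p_f/3$.

The matrix $H=(1+\beta)D_S-A_S$ satisfies $H\succeq\beta D_S$. Thus $\|R_Sx\|_H^2\le\beta\|x\|_D^2$ for every $x$, and Fact 2 gives
$$\|\tilde x_j-R_S\tilde x_{j-1}\|_D\le\xi\|\tilde x_{j-1}\|_D .$$
Since $R_S$ is a contraction, induction gives $\|\tilde x_j-x_j\|_D\le(1+\xi)^j-1\le2J\xi$. Using $1/\beta\le t$, we obtain
$$\|\tilde q-q\|_\infty+\sum_l\|\tilde u_l-u_l\|_\infty\le12J\xi+12J^2t\xi\le\epsilon^2/8 .$$
The matrix $R$ is stochastic, so each of the three exact bounds changes by at most $\epsilon^2/8$. This proves (a)–(c).

The algorithm performs $J$ solves and $O(J^2)$ vector operations on $S\cup\partial S$, which gives the time bound. ∎

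### A.3 Proof of Lemma 3

For $w\in C$, let $\mathrm{esc}(w)$ be the probability that a relay from $w$ escapes. Let $y(w)=\mathbb E_w[Z\cdot\mathbf 1_{\text{escape}}]$. For $z\in S$, let $\mathrm{hit}(z)$ be the probability that a confined walk from $z$ visits $C$, counting its start. Splitting the walk at its last visit to $C$ gives
$$\mathrm{hit}(z)=\sum_{w\in C}\Gamma(z,w)\,\mathrm{esc}(w).\tag{4}$$
In particular, this sum equals $1$ for $z\in C$.

**Mean.** Split a relay from $v\in C$ at the last visit to $C$ made by its first segment before leaving $S$. No payoff is collected before that visit, since $u_0$ vanishes on $S$. By the Markov property,
$$\psi(v)=\sum_{w\in C}\Gamma(v,w)y(w).$$
On the other hand, by (2),
$$\mathbb E[\hat\psi(v)]=\sum_{w\in C}\lambda d(w)\,\frac{y(w)\Gamma(w,v)}{\lambda d(v)}=\sum_{w\in C}\Gamma(v,w)y(w).$$

**Variance.** Consider a Markov chain that collects nonnegative rewards $Y_i$, each a function of the current state. Suppose that the expected total reward from any state is at most $\kappa$. Then
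$$\mathbb E\Big(\sum_iY_i\Big)^2\le2\,\mathbb E\sum_iY_i\sum_{j\ge i}Y_j\le2\kappa\,\mathbb E\sum_iY_i.\tag{5}$$

The state of a relay is its node and its segment number. By Lemma 2(b), the expected remaining absolute payoff from any state is at most $\epsilon/4$. An escape is decided when the first segment leaves $S$ or stops, and nothing has been collected earlier. So (5) gives
$$\mathbb E_w[Z^2\mathbf 1_{\text{escape}}]\le\mathrm{esc}(w)\,\epsilon^2/8 .$$

Also by (5), the number of visits to $v$ by a confined walk from $w$ has second moment at most $2\Gamma(w,v)\Gamma(v,v)$. The trials are independent, so
$$\mathrm{Var}[\hat\psi(v)]\le\sum_{w\in C}\lambda d(w)\,\frac{\mathrm{esc}(w)\epsilon^2}{8}\cdot\frac{2\Gamma(w,v)\Gamma(v,v)}{\lambda^2d(v)^2}=\frac{\epsilon^2\,\Gamma(v,v)}{4\lambda d(v)}\sum_{w\in C}\Gamma(v,w)\,\mathrm{esc}(w).$$
The last sum equals $1$ by (4). ∎

### A.4 Proof of Lemma 4

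Let $\mathrm{cap}=\sum_{w\in C}d(w)\mathrm{esc}(w)$. By Lemma 2(c), $a\Gamma\nu\ge\theta/2$ on $C$. Using (2) and (4),
$$\frac\theta2\,\mathrm{cap}\le a\sum_{w\in C}d(w)\,\mathrm{esc}(w)\,(\Gamma\nu)(w)=a\sum_{z\in S}d(z)\nu(z)\,\mathrm{hit}(z)\le6a .$$
So $\mathrm{cap}\le12a/\theta$.

The expected number of escapes is $\lambda\,\mathrm{cap}$. After an escape, the rest of the relay and the confined walk visit at most $(J+1)/a$ positions in expectation. These parts contribute at most $12\lambda(J+1)/\theta$.

It remains to count the positions visited before a trial returns or escapes. Each such position ends a path that starts in $C$ and afterwards stays in $S\setminus C$. Its reversal is a path in $S$ that first meets $C$ at its last node. By reversibility, the expected number of these positions is $\lambda\sum_{z\in S}d(z)\mathrm{hit}(z)$. By (4) and (2), this equals
$$\lambda\sum_{w\in C}d(w)\,\mathrm{esc}(w)\sum_{z\in S}\Gamma(w,z)\le\frac{\lambda\,\mathrm{cap}}a\le\frac{12\lambda}\theta .$$
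Adding the two contributions proves the lemma. ∎

### A.5 Proof of Lemma 5

For $1/t\le\beta'\le1$, let $H=(1+\beta')D-A$ and $h=\lceil\beta'^{-1/2}\rceil\le2\sqrt t$. Then
$$\frac1{H^{-1}(v,v)}=\min_{x(v)=1}\Big(\sum_{\{w,z\}\in E}(x(w)-x(z))^2+\beta'\|x\|_D^2\Big).$$
The component has at least $\lceil\sqrt t\rceil\ge h$ edges. Choose a connected subgraph that contains $v$ and has exactly $h$ edges.

If $x\le1/2$ at one of its nodes, Cauchy–Schwarz along a path shows that the first term is at least $1/(4h)$. Otherwise the second term is at least $\beta'\cdot2h/4\ge1/(2h)$. Hence $H^{-1}(v,v)\le4h\le8\sqrt t$.

If $\beta\le1$, take $\beta'=\beta$. Removing the confinement only increases the number of visits, so
$$\Gamma(v,v)/d(v)\le(1+\beta)H^{-1}(v,v)\le16\sqrt t .$$
If $\beta>1$, then $\Gamma(v,v)\le1/a<2$.

For the second claim, take $\beta'=1/t$. Since $e^{-x}\le1/(1+x)$, the positive semidefinite matrix $e^{-t(I-P)}D^{-1}$ is dominated by $H^{-1}/t$. Its diagonal entries on the component are therefore at most $8/\sqrt t$. The same bound follows for its $(v,s)$ entry, which is $f(v)$. ∎

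### A.6 Proof of Theorem 1

The cost was bounded in Section 5.3. Note that $\tau(v)=\epsilon\min\{1,\sqrt{\theta_0/f(v)}\}$. Since $\theta_0\ge\epsilon$ and $f\le1$, we have $\tau\ge\epsilon^2$.

If LEA returns in Step 1, then $f\le1/d(s)<\epsilon\le\theta_0$. Thus $\tau=\epsilon$, and the output $0$ satisfies (1).

If it returns in Step 2, all residues vanish and $g_\alpha=0$ outside the component. Lemma 2(a) then gives (1).

Otherwise, assume that the PPR call succeeds. Then $g_\alpha<\eta$ outside $S$, and $g_\alpha\ge\eta/3$ on $S\setminus\{s\}$. Since $\sum_vd(v)g_\alpha(v)=1$, we get $\mathrm{vol}(S)\le3/\eta+1/\epsilon\le4/\eta$, so LEA does not abort.

Assume also that the conclusions of Lemma 2 hold. The two assumptions fail with total probability at most $2p_f/3$. Under them, $\|f-q\|_\infty\le\epsilon/2$, and in particular $q\le2$.

**Nodes in no level.** Such a node has $q(v)<\theta_0$, so $f(v)<1.5\,\theta_0$. Thus $\tau(v)>\epsilon/2$, and $\hat f(v)=q(v)$ satisfies (1).

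**Nodes in $C_i$.** Here $\theta_0\le2$, so $\sqrt t\le2\mu/\epsilon$. By Step 2, the component has at least $\sqrt t$ edges. Lemmas 3 and 5 show that a run without the cutoff has variance at most
$$4\epsilon^2\sqrt t/\lambda_i\le\epsilon^22^{-i}/128 .$$
By Chebyshev's inequality, it misses $\psi(v)$ by more than $\epsilon2^{-i/2}/4$ with probability at most $1/8$. By Lemma 4 and Markov's inequality, it reaches the cutoff with probability at most $1/8$.

Each run is therefore accurate with probability at least $3/4$. By Hoeffding's inequality, the median is inaccurate with probability at most $e^{-n_r/8}\le p_f/(3|S|)$. A union bound shows that all medians are accurate with probability at least $1-p_f/3$.

Finally, $f(v)<2.5\,\theta_i$, so $\tau(v)\ge0.63\,\epsilon2^{-i/2}$. By Lemma 2(a),
$$|\hat f(v)-f(v)|\le\frac{\epsilon^2}4+\frac{\epsilon2^{-i/2}}4\le0.25\,\tau(v)+0.4\,\tau(v)<\tau(v).\qquad∎$$

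### A.7 Proof of Lemma 6

In this proof, $c$ denotes a positive absolute constant whose value may change.

**Walks on the line.** A rate-one walk on $\mathbb Z$, started at $0$, has the following two properties.

- **(F1)** With probability at least $c$, it leaves $(-L,L)$ by time $t/8$.
- **(F2)** With probability at least $c$, it stays in $(-L/2,L/2)$ up to time $t$.

For large $t$, both follow from Donsker's theorem. For bounded $t$, use the event of $L$ quick steps to the right, or of no step at all.

**Killed kernels.** For a node set $\Omega$, let
$$p^\Omega_\sigma(w,z)=\Pr\nolimits_w[W_\sigma=z\text{ and }W\text{ stays in }\Omega\text{ up to time }\sigma]/d(z).$$
This kernel is symmetric and increasing in $\Omega$. By the spectral theorem, its diagonal is nonincreasing in $\sigma$. The strong Markov property therefore gives, for $\sigma\le t$,
$$p^\Omega_\sigma(w,z)\ge\Pr\nolimits_w[W\text{ hits }z\text{ by time }\sigma\text{ without leaving }\Omega]\cdot p^\Omega_t(z,z).\tag{6}$$
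Applying Cauchy–Schwarz to $p_t^\Omega(z,z)=\sum_wd(w)p^\Omega_{t/2}(z,w)^2$ gives
$$p^\Omega_t(z,z)\ge\Pr\nolimits_z[W\text{ stays in }\Omega\text{ up to time }t]^2/\mathrm{vol}(\Omega).\tag{7}$$
Below, $p$ without a superscript refers to the complement of $X$, so that $f^X(v)=p_t(s,v)$.

**Part (a).** Until $W$ reaches the far end of a leg, its distance from $s$ is distributed as the absolute value of a walk on $\mathbb Z$. By (F1) and symmetry, it reaches $v_i$ by time $t/8$, avoiding all traps, with probability at least $c/K$. By (F2) and (7), applied to the interior of leg $i$, we have $p_t(v_i,v_i)\ge c/L$. Now (6) gives the lower bound.

For the upper bound, $f^X\le f^\emptyset$, and $f^\emptyset(w)=\Pr_w[W_t=s]/d(s)$. The distance from $s$ is a continuous-time birth-and-death chain. Two copies of this chain, run independently until they meet and together afterwards, keep their order. Hence $f^\emptyset(w)$ is nonincreasing in the distance of $w$ from $s$. The nodes within distance $L/2$ have volume at least $KL$, and $\sum_wd(w)f^\emptyset(w)=1$. So $f^\emptyset(v_i)\le1/(KL)$.

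**Part (b).** The difference in question counts the walks from $s$ to $v_i$ that avoid $X$ and visit $x$. For a node $w$, let $\pi(w)$ be the probability that a walk from $w$ hits $x$ by time $t/2$ while avoiding $X$. By the strong Markov property, symmetry of $p$, and (6), the difference is at least
$$\pi(s)\min_{t/2\le\sigma\le t}p_\sigma(v_i,x)\ge\pi(s)\,\pi(v_i)\,p_t(x,x).\tag{8}$$

Let $z$ be the center of the star containing $x$. We reach $x$ in three stages.

1. By (F1) and symmetry, the walk reaches $h_i$ within time $t/8$ without entering a star. This has probability at least $c/K$ from $s$, and at least $c$ from $v_i$.
2. From $h_i$, the next jump occurs within time $t/8$ and goes to $z$ with probability at least $c/M$.
3. From $z$, the walk hits $x$ within time $t/4$ without leaving the star with probability at least $c$.

To check stage 3, let $j=\lceil t/32\rceil$. The probability that one of the first $j$ departures from $z$ goes to $x$, before any goes to $h_i$, is
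$$\frac12\Big(1-\Big(1-\frac2{B+1}\Big)^j\Big)\ge c,$$
because $B+1\le3t$. Independently, the first $2j-1$ holding times sum to at most $t/4$ with probability at least $c$. For $t\le32$ there is only one holding time, and for $t>32$ Markov's inequality applies.

Hence $\pi(s)\ge c/(KM)$ and $\pi(v_i)\ge c/M$. It remains to show that $p_t(x,x)\ge c/B$, for which we use (7).

In case (A), let $\Omega$ be the star of $x$, which has volume $2B+1$. The walk leaves it at rate at most $1/(B+1)\le1/t$, so it stays up to time $t$ with probability at least $1/e$.

In case (B), let $\Omega$ consist of the star and leg $i$ without $s$. This set is trap-free and has volume at most $5B$. To leave it, a walk from $x$ must first visit $v_i$. By (F2), it then stays inside the leg for time $t$ with probability at least $c$.

Substituting these bounds into (8) proves (b). ∎

### A.8 Proof of Theorem 2

**Parameters.** Put $c_3=c_2/1000$ and $c_0=\min\{c_1/8,c_3\}$. Let $K=\lfloor c_1/(2\delta L)\rfloor$, which is at least $1$ because $L\le4\sqrt t$. Let $Y=c_3L/(\epsilon_r\lceil t\rceil)$.

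- If $Y\ge10^6$, take $B=\lceil t\rceil$ and $M=\lfloor Y^{2/3}\rfloor\ge10^4$. Then $KMB=\Theta(t^{1/6}\epsilon_r^{-2/3}/\delta)$.
- Otherwise, take $M=1$ and $B=\min\{\lceil t\rceil,\lfloor c_3L/\epsilon_r\rfloor\}$. Then $B=\Theta(L/\epsilon_r)$, so $KMB=\Theta(1/(\epsilon_r\delta))$.

In both cases (A) or (B) holds, $KMB=\Omega(Q)$, and
$$\epsilon_rM^{3/2}B\le c_3L.\tag{9}$$

Let $\Delta=c_2/(KM^2B)$, and choose $U$ with $t/U\le\min\{\delta,\Delta/2\}$. In the input graph, a walk that has reached a trap moves back to the center of its star at rate at most $1/U$. Hence $0\le f(v_i)-f^X(v_i)\le t/U$.

By Lemma 6, every instance therefore satisfies
$$2\delta\le f(v_i)\le5\delta/c_1\le\delta/c_0 ,$$
so the algorithm must estimate every $v_i$. Moreover, adding a trap at $h_i$ lowers $f(v_i)$ by at least $\Delta/2$.

Fix the traps on all other legs. By symmetry, $f(v_i)$ then depends only on the number of traps at $h_i$. The permitted error is at most $5\epsilon_r\delta/c_1$. Using $K\le c_1/(2\delta L)$ and (9), a fixed estimate is correct for at most
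$$1+\frac{20\epsilon_r\delta}{c_1\Delta}\le1+\frac{10\epsilon_rM^2B}{c_2L}\le1+\frac{\sqrt M}{100}\tag{10}$$
values of this number.

**The input distribution.** Independently, each star receives a trap with probability $1/2$, at a uniformly random leaf. We add a separate path so that all instances have the same numbers of nodes and edges.

We reveal $T_0$ to the algorithm. A query can then only reveal whether one particular leaf is a trap, and we call this *probing* the leaf. By Yao's principle, it suffices to show that a deterministic algorithm with at most $KMB/100$ queries fails with probability greater than $1/3$.

Call a star *open* if, at termination, at most $B/10$ of its leaves have been probed and no trap has been found in it. At most $KM/10$ stars receive more than $B/10$ probes. For each star, a trap is found among its first $\lfloor B/10\rfloor$ distinct probes with probability at most $1/20$. So the expected fraction of stars that are not open is at most $0.15$.

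Given the transcript, the stars are independent. If a fraction $\vartheta\le1/10$ of an open star has been probed, it contains a trap with probability
$$\frac{1-\vartheta}{2-\vartheta}\in\Big[\frac9{19},\frac12\Big].$$

Choose a leg $i$ uniformly at random. Condition on the transcript, which fixes $\hat f(v_i)$. Condition also on the contents of all stars other than the open stars at $h_i$.

**Case $M=1$.** The star at $h_i$ is open with probability at least $0.85$. By (10), the estimate is correct for at most one of its two possible trap counts. The failure probability is at least $0.85\cdot9/19>1/3$.

**Case $M\ge10^4$.** By Markov's inequality, at least $M/2$ stars at $h_i$ are open with probability at least $0.7$. The number of traps in them is then a sum of independent Bernoulli variables, with variance $\sigma^2\ge0.12M$. By Fourier inversion, each of its values has probability at most
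$$\frac1{2\pi}\int_{-\pi}^{\pi}e^{-2\sigma^2\sin^2(u/2)}\,du\le\frac{\sqrt{\pi/8}}{\sigma}\le\frac2{\sqrt M}.$$
By (10), the estimate is correct with conditional probability at most $2/\sqrt M+0.02\le0.04$. The failure probability is at least $0.7\cdot0.96>1/3$. ∎
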